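# An Uncertainty Principle for Total Communication: The Exact Rate–Convergence Trade-off of Gradient Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing gradients makes each iteration cheaper but increases the number of iterations. Optimal compression operators are known for a single message. We solve the corresponding problem for a whole optimization run on high-dimensional quadratics, allowing any encoder, with unlimited memory, and any algorithm at the server. For every budget of $R$ bits per coordinate per round, we determine the optimal linear convergence rate, both in the worst case and on random problems with a given spectral density. The answer is a variational formula over polynomials. For random least squares with condition number $\kappa$, it gives the factor $q^2+(1-q^2)4^{-R}$ per round, where $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. We also give a momentum method whose total communication, with Spherical Compression, is within a factor $1.45$ of the worst-case optimum. Compared with Chebyshev iteration on 32-bit floats, no scheme saves more than a factor $32$ in the worst case, and a factor $22$ is achievable for large $\kappa$.

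## 1 Introduction

When gradients travel over a slow link, the cost of training is the number of bits per message times the number of messages. The first factor is well understood. Encoding a vector of $\mathbb R^d$ with relative squared error $\alpha$ takes at least $\frac d2\log\frac1\alpha$ bits, a bound known as the *uncertainty principle* [16]. Throughout, $\log$ has base 2. Albasyoni, Safaryan, Condat and Richtárik [1] sharpened this bound and showed that their *Spherical Compression* (SC) is optimal among strictly contractive operators up to 3 bits.

They also identify a second sense of optimality [1, Section 2.2], which concerns the total number of bits needed to reach a given accuracy. There they prove an upper bound: compressed gradient descent with Sparse Dithering saves a factor of about $9.9$ over gradient descent on 32-bit floats. Single-message lower bounds do not limit such savings, because successive gradients are dependent. An encoder can predict a gradient from earlier ones or correct earlier errors, and the server can choose points whose gradients are cheap to describe. We determine what all such strategies can achieve on quadratics.

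### 1.1 Related Work

Accelerated compressed gradient descent needs $O((1+\omega)\sqrt\kappa\log\frac1\epsilon)$ rounds with an unbiased compressor of variance $\omega$ [12]. Lower bounds of this order are known for linear-span algorithms run with an adversarially chosen compressor; see [10]. They do not cover a compressor designed together with the algorithm. The unconditional bit bounds of [18, 2] do not grow with $\kappa$, and those of [14] concern stochastic gradients.

The closest work is by Lin, Kostina and Hassibi [13]. For the contraction of the squared error, their converse is $\max\{q^2,4^{-R}\}$. They attain $q^2$ at a finite rate by letting the node evaluate gradients at points that the server does not know. We work in the setting of [1, 12], where gradients are evaluated at the server's points. In this setting, we show that $\max\{q^2,4^{-R}\}$ is not attainable at any rate $R>0$.

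Several of our tools have precedents. Exact matrix–vector queries have been analyzed through Wishart matrices [4] and through reduction to block Krylov methods [5]; see also [7]. Our Proposition 1 is a reduction of this kind that also accounts for bits. Without compression, the role of potential theory is classical [8], and the factor $q^2$ for conjugate gradients on Wishart matrices is known [6]. Our encoders use channel simulation [9, 11]. The analysis of our momentum method uses a signal-to-noise argument familiar from networked control [3].

### 1.2 Contributions

As in [1], we give a worst-case analysis (WCA) and an average-case analysis (ACA).

- **(WCA) Exact convergence exponent.** We determine the optimal exponent for every $\kappa$ and $R$ (Theorem 1).
- **(WCA) A simple near-optimal method.** A momentum method with SC has convergence factor $(q+(1-q)2^{-R})^2$ (Theorem 2). The optimal total communication is $\Gamma^\star\frac d2\log\frac1\epsilon$ to leading order, where $\ln2\cdot\frac{\sqrt\kappa+1}2\le\Gamma^\star\le\frac{\sqrt\kappa+1}2$ (Theorem 3).
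- **(ACA) Exact exponent for every spectral density.** Without compression, only the support of the density matters. At a finite rate, its shape matters too (Theorem 4).
- **(ACA) Closed form for random least squares.** For every number $K$ of rounds, the optimal relative error is $(q^2+(1-q^2)4^{-R})^K$ (Theorem 5).

The worst-case lower bounds also hold for any larger class, such as smooth strongly convex functions. The upper bounds are proved for quadratics only. Like SC, our optimal encoders take time exponential in $d$.

## 2 Classes of Protocols

Fix $0<\mu<L$ and let $\kappa=L/\mu$. An *instance* is a function $f(x)=\frac12x^\top Ax-b^\top x$ with $\mu I\preceq A\preceq LI$ and $\|b\|\le1$. Its minimizer is $x^\star=A^{-1}b$. We write $\|x\|_A^2=x^\top Ax$, and $\nu_A$ for the empirical distribution of the eigenvalues of $A$. The letter $\nu$ always denotes a probability measure on $[\mu,L]$.

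### 2.1 General protocols

**Definition 1 (Protocols).** A node and a server share a random seed, and $x_0=0$. In round $t=1,\dots,K$:

1. The node learns $\nabla f(x_{t-1})$.
2. It sends a word, which is any measurable function of the seed and all gradients seen so far. Given the seed and the earlier words, the possible words form a prefix-free code.
3. The server computes $x_t$ from the seed and all words received.

The protocol has *rate* $R$ if its expected total length is at most $KRd$. Its *error* is $\mathbb E\|x_K-x^\star\|_A^2$.

This includes momentum, error feedback, compression of gradient differences and adaptive bit allocation.

**Definition 2 (Random instances).** The random instance with spectrum $\nu$ has $A=U\Lambda U^\top$, with $U$ Haar orthogonal, and an independent $b$ uniform on the unit sphere. Here $\Lambda$ is a deterministic diagonal matrix with entries in $[\mu,L]$, and $\nu_\Lambda\to\nu$ weakly as $d\to\infty$.

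Let $D_d^\nu(K,R)$ be the infimal error at rate $R$ when length and error are averaged over this instance. Let $D_d^\star(K,R)$ be the infimal worst-case error among protocols that have rate $R$ on every instance. Such a quantity *has exponent* $E$ if its lower and upper limits as $d\to\infty$ are both $2^{-KE+o(K)}$ as $K\to\infty$. The dimension grows first, since in $d$ rounds the node could learn all of $A$.

We call $\nu$ *regular* if its absolutely continuous part has a density that is positive almost everywhere on $[\mu,L]$. By the Erdős–Turán criterion [17, Chapters 3–4], a regular $\nu$ satisfies
$$\max_{[\mu,L]}p^2\le2^{o(k)}\int p^2\,d\nu\quad\text{uniformly over real polynomials of degree at most }k.\tag{1}$$

### 2.2 Gain and overhead of a polynomial

For $z\in\mathbb C\setminus[\mu,L]$, let
$$\varphi_\nu(z)=\log\int|z-\lambda|^{-2}\,d\nu(\lambda)-\int\log|z-\lambda|^{-2}\,d\nu(\lambda).$$
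This function is nonnegative by Jensen's inequality, and it is concave in $\nu$.

**Definition 3.** A real polynomial $P$ is *admissible* if $|P|<1$ on $[\mu,L]$ and $|P(0)|>1$. Its *gain* and *overhead* are
$$g(P)=\log P(0)^2,\qquad h_\nu(P)=\frac1{2\pi}\int_0^{2\pi}\sum_{z:\,P(z)=e^{i\theta}}\varphi_\nu(z)\,d\theta,$$
with roots counted with multiplicity. We set
$$E_\nu(R)=\sup_{P\text{ admissible}}\ \min\left\{\frac{g(P)}{\deg P},\ \frac{2R\,g(P)}{g(P)+h_\nu(P)}\right\}.\tag{2}$$

Informally, $P$ reduces the error by a factor $2^{-g}$ in $\deg P$ rounds, using $\frac d2(g+h_\nu)$ bits. The term $g$ is what the uncertainty principle charges for describing the solution. The term $h_\nu$ is the additional cost of finding it.

### 2.3 Linear schemes

Let $\mathcal H=L^2(\nu)^{K+1}$, and let $\zeta_j$, $0\le j\le K$, be the constant function $1$ in the $j$-th copy. Multiplication by $\lambda$ represents $A$, the vector $\zeta_0$ represents $b$, and $\zeta_t$ represents the compression noise of round $t$. Put $\|w\|_\lambda^2=\langle w,\lambda w\rangle$.

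**Definition 4 (Linear schemes).** A linear scheme consists of a strictly lower triangular $N\in\mathbb R^{K\times K}$ and a vector $c\in\mathbb R^K$. It generates
$$w_t=\zeta_t+c_t\zeta_0+\lambda\sum_{s<t}N_{ts}w_s,\qquad X_t=\operatorname{span}(w_1,\dots,w_t).$$
With $Y(\lambda)=(I-\lambda N)^{-1}$, the Gram matrix of these vectors is $G=\int Y(I+cc^\top)Y^\top d\nu$. The *cost* and *error* of the scheme are
$$J=\log\det G=\sum_t\log\operatorname{dist}^2(w_t,X_{t-1})\ge0,\qquad \mathrm{err}=\min_{w\in X_K}\|w-\zeta_0/\lambda\|_\lambda^2 .$$

The next two results show that general protocols and linear schemes are equivalent in high dimension.

**Proposition 1.** *Let $\nu$ have infinite support, and fix $K$, $R$ and $\eta>0$. For all large $d$, every protocol of rate $R$ on the random instance can be coupled with a random linear scheme and an event $\mathcal G$ of probability at least $1-\eta$, so that*
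$$\mathbb E[J\mathbf 1_{\mathcal G}]\le2KR+\eta,\qquad\text{and}\qquad\|x_K-x^\star\|_A^2\ge(1-\eta)\,\mathrm{err}\ \text{ on }\mathcal G.$$

**Proposition 2.** *Fix a linear scheme and a positive definite $\Sigma\in\mathbb R^{K\times K}$. There is a protocol in which, on every instance, the server obtains*
$$x_t=\xi_t+c_tb+\sum_{s<t}N_{ts}Ax_s,\qquad \xi_t\sim\mathcal N(0,I/d)\text{ independent}.$$
*With $\hat G=(\mathbb E\langle x_s,x_t\rangle)_{s,t}$, its expected length is at most*
$$\tfrac d2\left[\log\det\Sigma+\big(\operatorname{tr}(\Sigma^{-1}\hat G)-K\big)\log e\right]+O(\log d).$$
*The server may output any linear combination of the $x_t$ in place of $x_K$.*

Linear schemes, in turn, correspond to polynomials.

**Proposition 3.** *Let $\nu$ be regular. Every linear scheme with $J+1\le2KR$ has $\mathrm{err}\ge2^{-KE_\nu(R)-o(K)}$, where the $o(K)$ term does not depend on the scheme.*

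**Proposition 4.** *For any $\nu$, any $R>0$ and any $0<E<E_\nu(R)$, there are $\eta>0$ and a weak neighborhood $\mathcal V$ of $\nu$ with the following property. For all large $K$, and then all large $d$, some protocol with at most $(1-\eta)K$ rounds has error at most $2^{-KE}$ on every instance. Its expected length is always $O(Kd)$, and is at most $(1-\eta)KRd$ when $\nu_A\in\mathcal V$.*

Proposition 3 is the main step. The matrix $N$ is nilpotent, so its eigenvalues say nothing about the cost. We feed the small final residual back into the input, amplified as much as possible. This rank-one change increases the cost by at most 1. It also moves the reciprocal eigenvalues onto a level curve of the residual polynomial, where each contributes $\varphi_\nu$ to the cost. Proposition 4 reverses this construction.

## 3 Worst-Case Analysis

We first give the exact exponent. We then describe a simple method and compare it with the optimum.

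### 3.1 The optimal convergence exponent

**Theorem 1.** *For every $R>0$, the worst-case error $D_d^\star(K,R)$ has exponent*
$$E^\star(R)=\inf_\nu E_\nu(R),$$
*where $\nu$ ranges over all probability measures on $[\mu,L]$.*

### 3.2 New Method: Shifted Compressed Momentum

Let $\mathbb U(\omega)$ be the class of unbiased operators with $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$. For $\mathcal C\in\mathbb U(\omega)$ with $\omega>0$, put
$$\alpha=\frac{\omega}{1+\omega},\qquad r=q+(1-q)\sqrt\alpha,\qquad\gamma_1=\frac{1-r^2}{\sqrt{\mu L}},\qquad\gamma_2=\frac{(1-r)^2}\mu .$$
Start from $x_0=v_{-1}=0$ and iterate, with fresh randomness in each call of $\mathcal C$:
$$\begin{aligned}v_t&=rv_{t-1}+\mathcal C\big(\nabla f(x_t)-r(1-r)v_{t-1}\big),\\ x_{t+1}&=x_t-\tfrac{\gamma_1}2(v_t-rv_{t-1})-\tfrac{\gamma_2}2(v_t+rv_{t-1}).\end{aligned}\tag{3}$$

**Theorem 2.** *On every instance, $\mathbb E\|x_t-x^\star\|_A^2=O(t^2r^{2t})$ for $t\ge1$. The implied constant depends only on $\mu$, $L$ and $\omega$.*

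### 3.3 Explicit bounds on total communication

At rate $R$, accuracy $\epsilon$ takes $\log(1/\epsilon)/E^\star(R)$ rounds to leading order. Optimizing over fixed rates, the total communication is $\Gamma^\star\frac d2\log\frac1\epsilon$ bits, where
$$\Gamma^\star=\inf_{R>0}\frac{2R}{E^\star(R)}.$$
We do not have a closed form for $\Gamma^\star$, but we can locate it within a factor $1/\ln2<1.45$.

**Theorem 3.** *For all $\kappa>1$ and $R>0$,*
$$q^2+(1-q^2)4^{-R}\ \le\ 2^{-E^\star(R)}\ \le\ \big(q+(1-q)2^{-R}\big)^2,\tag{4}$$
$$\frac{\ln2}{1-q}\ \le\ \sum_{j\ge0}\frac{(1+q)q^{2j}}{1+q^{2j+1}}\ \le\ \Gamma^\star\ \le\ \frac1{1-q}=\frac{\sqrt\kappa+1}2.\tag{5}$$
*Both upper bounds are approached by method (3) with Spherical Compression.*

**Remark 1.** Chebyshev iteration needs $\log(1/\epsilon)/\log q^{-2}$ rounds to leading order. By (5),
$$\Gamma^\star\log q^{-2}\ge\frac{2\ln(1/q)}{1-q}\ge2.$$
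So every protocol spends at least one bit per coordinate for each round that Chebyshev iteration would need. The saving over 32-bit floats is therefore at most $32$. Method (3) saves a factor approaching $32\ln2\approx22.2$ as $\kappa\to\infty$.

## 4 Average-Case Analysis

We now fix the spectrum. We treat all regular spectra first, and then solve one of them in closed form.

### 4.1 The optimal exponent for a given spectrum

**Theorem 4.** *For every regular $\nu$ and every $R>0$, the error $D_d^\nu(K,R)$ has exponent $E_\nu(R)$.*

**Remark 2.** By the extremal property of Chebyshev polynomials, $\sup_Pg(P)/\deg P=\log q^{-2}$. If regular measures $\nu$ converge to a point mass, then $h_\nu(P)\to0$ for each $P$, so $2^{-E_\nu(R)}\to\max\{q^2,4^{-R}\}$. The bound of [13] thus describes the easiest spectra supported on all of $[\mu,L]$.

### 4.2 Closed form for random least squares

Rescale so that $\mu=(1-q)^2$ and $L=(1+q)^2$. The limiting Hessian spectrum of least squares with $d/q^2$ Gaussian data points is the Marchenko–Pastur law
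$$d\nu(\lambda)=\frac{\sqrt{(L-\lambda)(\lambda-\mu)}}{2\pi q^2\lambda}\,d\lambda .$$

**Theorem 5.** *For this law, every $K\ge1$ and every $R>0$,*
$$\lim_{d\to\infty}D_d^\nu(K,R)=D_0\,\big(q^2+(1-q^2)4^{-R}\big)^K,$$
*where $D_0=\int\lambda^{-1}d\nu$ is the limiting error of $x_0=0$.*

As $q\to0$, this is the uncertainty principle. As $R\to\infty$, it is the rate of conjugate gradients. Here $\inf_R2R/E_\nu(R)=1/(1-q^2)$, which is strictly smaller than the sum in (5). So random least squares is not the worst case under compression, although its exponent without compression is the worst possible.

# Appendix

Appendix C relies only on Appendix A. Appendix B uses both.

## A Proofs for Section 2

### A.1 From protocols to linear schemes: Proof of Proposition 1

Condition on the seed. Apply Gram–Schmidt to $x_1,\dots,x_K$, choosing a new direction by a fixed rule whenever a point lies in the span already obtained. This gives orthonormal vectors $e_1,\dots,e_K$ with $x_t\in\operatorname{span}(e_1,\dots,e_t)$. Each $e_t$ is a function of the first $t$ words, and hence of $b,Ae_1,\dots,Ae_{t-1}$. Put
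$$W_t=\operatorname{span}\{b,\ e_s,\ Ae_s:\ s<t\},\qquad\sigma_t=\operatorname{dist}(e_t,W_t),\qquad J'=-\sum_t\log\sigma_t^2\ge0.$$

**Counting bits.** First let $e_1,\dots,e_K$ be fixed, nonrandom orthonormal vectors. Let $O$ be a uniformly random orthogonal map fixing $e_1,\dots,e_{t-1}$. Replacing $(A,b)$ by $(OAO^\top,Ob)$ preserves its law and the values $\sigma_1,\dots,\sigma_{t-1}$. It turns $\sigma_t$ into $\operatorname{dist}(O^\top e_t,W_t)$.

The vector $O^\top e_t$ is uniform on the unit sphere of a space of dimension $d-t+1$, and $W_t$ meets that space in dimension at most $t$. So, given $\sigma_1,\dots,\sigma_{t-1}$, the variable $\sigma_t^2$ stochastically dominates a $\mathrm{Beta}(\frac{d-2t+1}2,\frac t2)$ variable. With $\beta=d/2-K$ and $d$ large,
$$\mathbb E\big[\sigma_t^{-2\beta}\mid\sigma_1,\dots,\sigma_{t-1}\big]\le\frac{\mathrm B(K-t+\frac12,\frac t2)}{\mathrm B(\frac{d-2t+1}2,\frac t2)}\le d^K .$$
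Thus $\mathbb E\,2^{\beta J'}\le d^{K^2}$ for fixed vectors.

In the protocol, each value of the transcript $\Pi$ fixes the vectors. Summing over these values and using Kraft's inequality gives $\mathbb E\,2^{\beta J'-|\Pi|}\le d^{K^2}$. In particular, all $\sigma_t$ are positive almost surely. Averaging over the seed and applying Jensen's inequality,
$$\mathbb EJ'\le\frac{KRd+K^2\log d}{d/2-K}=2KR+o(1).\tag{6}$$

**Extracting the noise.** We use a standard property of Haar measure (see, e.g., [15]). After adaptive queries to $U$ and $U^\top$, the matrix $U$ is conditionally uniform among the orthogonal matrices consistent with the answers.

First reveal $b$ and $\xi_0=U^\top b$. In round $t$, reveal $U^\top e_t$ and then $Ae_t=U(\Lambda U^\top e_t)$. Before round $t$, the map $U^\top$ has been revealed exactly on $W_t$. Let $n_t$ be the normalized component of $e_t$ orthogonal to $W_t$. Then $U^\top n_t$ is conditionally uniform on the unit sphere of $(U^\top W_t)^\perp$.

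Draw a fresh $\mathcal N(0,I/d)$ vector, and let $\ell_t$ be the length of its component in $(U^\top W_t)^\perp$. Replace that component by $\ell_tU^\top n_t$, and call the result $\xi_t$. Then $\xi_t\sim\mathcal N(0,I/d)$ independently of the past, and
$$U\xi_t\in(\ell_t/\sigma_t)e_t+W_t.$$
By induction on $t$, there are random coefficients $N,c$ such that
$$\tilde x_t:=U\xi_t+c_tb+\sum_{s<t}N_{ts}A\tilde x_s\ \in\ \frac{\ell_t}{\sigma_t}e_t+\operatorname{span}(e_1,\dots,e_{t-1}).$$
These coefficients define the linear scheme. The span of the $\tilde x_t$ contains $x_K$, and their Gram determinant is $\prod_t\ell_t^2/\sigma_t^2$.

**Passing to the limit.** Let $\mathcal P\subset\mathcal H$ be spanned by the $\lambda^a\zeta_j$ with $-1\le a\le K$ and $0\le j\le K$. These functions are linearly independent because $\nu$ has infinite support. Define a linear map $\Phi$ on $\mathcal P$ by $\Phi(\lambda^a\zeta_j)=U\Lambda^a\xi_j$. Then $\Phi w_t=\tilde x_t$ and $\Phi(\zeta_0/\lambda)=x^\star$.

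For each fixed integer $a$, the variable $\langle\xi_i,\Lambda^a\xi_j\rangle$ has variance $O(1/d)$, and its mean tends to $\mathbf 1_{i=j}\int\lambda^ad\nu$. Let $\mathcal G$ be the event that, for all nonzero $w\in\mathcal P$, both $\|\Phi w\|^2/\|w\|^2$ and $\|\Phi w\|_A^2/\|w\|_\lambda^2$ lie in $[1-\eta',1+\eta']$. Since $\mathcal P$ has fixed finite dimension, the probability of $\mathcal G$ tends to 1, at a speed independent of the protocol.

On $\mathcal G$ we have $\ell_t^2\le\|\xi_t\|^2\le1+\eta'$. Therefore
$$J\le J'+K\log\frac{1+\eta'}{1-\eta'},\qquad\|x_K-x^\star\|_A^2\ge(1-\eta')\,\mathrm{err}.$$
Take $\eta'$ small and apply (6). ∎

### A.2 From linear schemes to protocols: Proof of Proposition 2

We use the following form of channel simulation [9, 11]. Suppose two parties share a seed and know a law $\mathsf Q$, and the sender knows a law $\mathsf P$. Then the receiver can obtain an exact sample of $\mathsf P$ from a prefix-free word of expected length at most
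$$\mathrm{KL}(\mathsf P\|\mathsf Q)+2\log\big(1+\mathrm{KL}(\mathsf P\|\mathsf Q)\big)+O(1).$$
As in SC, the word is an index into a shared sequence of samples.

Let $\mathsf Q=\mathcal N(0,\Sigma\otimes I/d)$, and let $\mathsf P$ be the required law of $(x_1,\dots,x_K)$. In round $t$, simulate the conditional law of $x_t$ under $\mathsf P$, using its conditional law under $\mathsf Q$ as the reference. The node can do this because it knows $b=-\nabla f(0)$ and $Ax_s=\nabla f(x_s)+b$ for $s<t$.

By the chain rule, the expected divergences sum to $\mathrm{KL}(\mathsf P\|\mathsf Q)$. The affine map $\xi\mapsto x$ has determinant 1, so $\mathsf P$ has differential entropy $\frac{Kd}2\log\frac{2\pi e}d$. Hence
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\tfrac d2\left[\log\det\Sigma+\big(\operatorname{tr}(\Sigma^{-1}\hat G)-K\big)\log e\right].$$
This is $O(d)$ uniformly over instances. By concavity, the remaining terms contribute $O(\log d)$. ∎

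### A.3 From linear schemes to polynomials: Proof of Proposition 3

**The polynomial.** Let $\sum_ty_tw_t$ attain $\mathrm{err}$. Define the row vector $n(\lambda)=\lambda y^\top Y(\lambda)$ and the scalar $p(\lambda)=1-n(\lambda)c$. Both are polynomials of degree at most $K$, with $p(0)=1$, and
$$\mathrm{err}=\int\big(p^2+\|n\|^2\big)\lambda^{-1}d\nu .$$
Let $\Delta^2=\max_{[\mu,L]}(p^2+\|n\|^2)$ and $S=1/(2K\Delta)$. Applying (1) to $p$ and to each entry of $n$ gives $\mathrm{err}\ge2^{-o(K)}S^{-2}$. If $S\le1$, we are done.

Otherwise $P=Sp$ is admissible, and $g(P)=\log S^2$. We will show that
$$g(P)+h_\nu(P)\le J+1.\tag{7}$$
Since $\deg P\le K$ and $J+1\le2KR$, formula (2) then gives $g(P)\le KE_\nu(R)$, which proves the proposition.

**Feeding back the residual.** For complex $s$ with $|s|=S$, let $N_s=N-\frac s{1-s}cy^\top$. Then $I-\lambda N_s=(I+\frac s{1-s}cn)(I-\lambda N)$, so
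$$\det(I-\lambda N_s)=\frac{1-sp}{1-s},\qquad Y_s:=(I-\lambda N_s)^{-1}=Y-\frac{s}{1-sp}\,Yc\,n .$$
On $[\mu,L]$ we have $|sp|\le\frac12$ and $\|sn\|/|1-sp|\le1/K$. For any complex row vector $a$, Cauchy–Schwarz gives
$$\|aY_s\|^2\le(1+K^{-2})\big(\|aY\|^2+|aYc|^2\big).$$
Thus $G_s:=\int Y_sY_s^*\,d\nu\preceq(1+K^{-2})G$. As $(1+K^{-2})^K\le2$, we obtain $\log\det G_s\le J+1$.

**Charging the eigenvalues.** By Schur's theorem, a unitary change of basis makes $N_s$ lower triangular, and it does not change $\det G_s$. In that basis $Y_s(\lambda)$ is lower triangular. Its diagonal entries are $(1-\lambda/z)^{-1}$, one for each root $z$ of $1-sp$, together with entries equal to 1.

The matrix $G_s$ is the Gram matrix of the rows of $Y_s$ in $L^2(\nu;\mathbb C^K)$. The rows above row $j$ vanish in coordinate $j$. So the distance from row $j$ to their span is at least the norm of its diagonal entry. Therefore
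$$\begin{aligned}J+1&\ge\sum_{sp(z)=1}\log\int|1-\lambda/z|^{-2}d\nu\\&=\sum_{sp(z)=1}\varphi_\nu(z)-\int\log|1-sp|^2d\nu+\log|1-s|^2 .\end{aligned}$$
Average over the argument of $s$. The first term becomes $h_\nu(P)$. By Jensen's formula, the second becomes $0$ and the third becomes $\log S^2$. This proves (7). ∎

### A.4 From polynomials to protocols: Proof of Proposition 4

Choose an admissible $P$, with degree $k$, gain $g$ and overhead $h$, and a number $\tau$ such that
$$E/g<\tau<\min\{1/k,\ 2R/(g+h)\}.$$
After multiplying $P$ by a constant close to 1, we may assume that $P'\ne0$ on the compact set $\mathcal L=\{z:|P(z)|=1\}$. This set avoids $[\mu,L]\cup\{0\}$. Put
$$m=\lceil\tau K\rceil,\qquad n=km,\qquad Q=P^m,\qquad S=Q(0).$$
The bounds $O(1)$ below are uniform in $m$, in $\lambda\in[\mu,L]$ and in the instance.

**Construction.** The roots $z_1,\dots,z_n$ of $Q=1$ are simple and lie on $\mathcal L$, and $1/|Q'(z_j)|=O(1/m)$. Let
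$$Z=\operatorname{diag}(z_j),\qquad F(\lambda)=(Z-\lambda I)^{-1},\qquad v_j=\frac1{\sqrt n},\qquad u_j=\frac{\sqrt n}{z_jQ'(z_j)}.$$
The norms of $u$, $v$ and $F$ are $O(1)$. Partial fractions give
$$\lambda\,v^\top Fu=\frac1{1-Q(\lambda)}-\frac1{1-S}.$$
These data are symmetric under complex conjugation. A unitary change of basis on conjugate pairs therefore makes $Z,u,v$ real, with $Z$ normal.

Set $M(\lambda)=Z-\lambda I+(1-S)\lambda uv^\top$. Since $\det(Z-\lambda I)=\frac{1-Q}{1-S}\det Z$, the formulas for rank-one updates give
$$\det M=\det Z,\qquad M^{-1}=F-\lambda(1-Q)Fuv^\top F,$$
$$M^{-1}u=\frac{1-Q}{1-S}Fu,\qquad v^\top M^{-1}=\frac{1-Q}{1-S}v^\top F.$$
Write $M=(I-\lambda N)Z$. Then $\det(I-\lambda N)\equiv1$, so $N$ is nilpotent. After a real orthogonal change of basis, $N$ is strictly lower triangular.

Apply Proposition 2 with $n$ rounds, $c=(1-S)u$ and $\Sigma=Z\Sigma_0Z^\top$, where $\Sigma_0=\int FF^\top d\nu$. The server forms $\tilde x=Z^{-1}x$, with $Z^{-1}$ acting on the round index, and outputs $v^\top\tilde x$.

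**Error.** Along an eigenvector of $A$ with eigenvalue $\lambda$, we have $\tilde x=M^{-1}\xi+(1-Q)Fu\,b$. Hence
$$v^\top\tilde x-\frac b\lambda=\frac{1-Q}{1-S}\Big(v^\top F\xi-\frac b\lambda\Big).$$
So on every instance the error is $O(S^{-2})=O(2^{-mg})$. This is at most $2^{-KE}$ for large $K$.

**Number of bits.** The eigenvalues of $\Sigma_0$ are $\int|z_j-\lambda|^{-2}d\nu$, so $\|\Sigma_0^{-1}\|=O(1)$. Integrating the logarithm of $(\det Z)^2=\big(\frac{1-S}{1-Q}\big)^2\prod_j|z_j-\lambda|^2$ against $\nu$ gives
$$\log\det\Sigma=\sum_j\varphi_\nu(z_j)+mg+O(1)=m(g+h)+o(m).$$
The last step is a Riemann sum, since the values $P(z_j)$ run over the $m$-th roots of unity.

The matrix $M^{-1}-F$ has rank one and norm $O(1)$, and the vector $(1-Q)Fu$ has norm $O(1)$. Therefore
$$\operatorname{tr}(\Sigma^{-1}\hat G)=\sum_j\frac{\int|z_j-\lambda|^{-2}d\nu_A}{\int|z_j-\lambda|^{-2}d\nu}+O(1).$$
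This is always $O(n)$. The functions $\lambda\mapsto|z-\lambda|^{-2}$, $z\in\mathcal L$, form a compact subset of $C[\mu,L]$. So for any $\eta'>0$, all the ratios are at most $1+\eta'$ when $\nu_A$ lies in a weak neighborhood $\mathcal V$ of $\nu$ that does not depend on $m$.

In that case the expected length is at most
$$\tfrac d2\,m\big(g+h+k\eta'\log e+o(1)\big)+O(\log d).$$
Since $\tau k<1$ and $\tau(g+h)<2R$, the claim follows for small $\eta'$ and $\eta$. ∎

## B Proofs for Section 3

### B.1 The optimal convergence exponent: Proof of Theorem 1

**Lower bound on the error.** Given $\nu$, let $\nu_\delta$ be the mixture of $\nu$ and the uniform law on $[\mu,L]$, with weights $1-\delta$ and $\delta$. This measure is regular. Concavity and nonnegativity give $\varphi_{\nu_\delta}\ge(1-\delta)\varphi_\nu$, so $E_{\nu_\delta}(R)\le E_\nu(R)/(1-\delta)$. Now use $D_d^\star\ge D_d^{\nu_\delta}$ and Theorem 4, and let $\delta\to0$.

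**Upper bound on the error.** Let $0<E<E^\star(R)$. For each $\nu$, Proposition 4 supplies a protocol and a neighborhood $\mathcal V_\nu$. For some $n_\nu$ and $\delta_\nu>0$, this neighborhood contains every measure whose first $n_\nu$ moments are within $3\delta_\nu$ of those of $\nu$. By compactness, finitely many of the corresponding neighborhoods of radius $\delta_\nu$ cover all probability measures on $[\mu,L]$. Call their measures $\nu$ the centers.

The protocol first estimates moments. It uses Proposition 2 to generate $x_1=\xi_1$ and $x_{t+1}=Ax_t+\xi_{t+1}$. The inner product $\langle x_1,x_{j+1}\rangle$ has mean $\int\lambda^jd\nu_A$ and variance $O(1/d)$. So $O(1)$ rounds and $O(d)$ bits, independently of $K$, give all the required moments to within the smallest $\delta_\nu$ of any center, with probability $1-O(1/d)$.

The parties then pick a center $\nu$ whose first $n_\nu$ moments are within $2\delta_\nu$ of the estimates, or any center if there is none. They run its protocol with fresh randomness. If the estimates are accurate, such a center exists and $\nu_A\in\mathcal V_\nu$. Inaccurate estimates add only $O(K)$ to the expected length. In every case the error is at most $2^{-KE}$. For large $K$, the slack $\eta$ in Proposition 4 pays for the estimation phase. ∎

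### B.2 Shifted Compressed Momentum: Proof of Theorem 2

Let $m_t=\nabla f(x_t)-r(1-r)v_{t-1}$ and $n_t=\mathcal C(m_t)-m_t$. Then $v_t=r^2v_{t-1}+\nabla f(x_t)+n_t$. For a sequence $a_t$, write $\hat a(s)=\sum_ta_t(s/r)^t$ as a formal power series.

Along an eigenvector with eigenvalue $\lambda$, iteration (3) gives $\chi\hat v=\nabla f(x_0)+(1-s/r)\hat n$, where
$$\chi(s)=(1-s/r)(1-rs)+\frac{\lambda s}{2r}\big(\gamma_1(1-s)+\gamma_2(1+s)\big)=:1+a_1s+a_2s^2 .$$
Since $\hat m+\hat n=(1-s)\hat v$, we obtain
$$\hat m=\frac{1-s}{\chi}\nabla f(x_0)+(H-1)\hat n,\qquad H=\frac{(1-s)(1-s/r)}{\chi}.\tag{8}$$

**Noise amplification.** The definition of $r$ is equivalent to $1+r-(1-r)\sqrt\kappa=2\sqrt\alpha$. It follows that $1-\gamma_2/\gamma_1=2\sqrt\alpha/(1+r)$, and that for $\lambda\in[\mu,L]$,
$$\begin{aligned}r\chi(1)&=\lambda\gamma_2-(1-r)^2\ge0,\\ r\chi(-1)&=(1+r)^2-\lambda\gamma_1\ge2\sqrt\alpha\,(1+r),\\ r(1-a_2)&=\lambda(\gamma_1-\gamma_2)/2>0 .\end{aligned}$$
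Let $\|\cdot\|_2$ denote the $\ell_2$ norm of the coefficients of a power series. We have
$$\Big\|\frac{1-s}\chi\Big\|_2^2=\frac2{(1-a_2)\chi(-1)},\qquad\Big\|\frac{1-s^2}\chi\Big\|_2^2=\frac2{1-a_2}.\tag{9}$$
Indeed, if $\chi(1)>0$, then $\chi$ has no zero in the closed unit disc. By the Yule–Walker equations, the autocovariances of $1/\chi$ at lags $0,1,2$ are $1+a_2$, $-a_1$ and $a_1^2-a_2-a_2^2$, each divided by $(1-a_2)\chi(1)\chi(-1)$. This gives (9). If $\chi(1)=0$, then $\chi=(1-s)(1-a_2s)$ with $|a_2|<1$, and (9) follows by summing geometric series.

On the unit circle, $|1-s/r|^2=r^{-2}\big((1+r)^2-r|1+s|^2\big)$. So Parseval's identity and (9) give
$$\|H\|_2^2=\frac{2\big((1+r)^2-r\chi(-1)\big)}{r^2(1-a_2)\chi(-1)}=\frac{4}{(1-\gamma_2/\gamma_1)\,r\chi(-1)}\le\frac1\alpha .$$
Since $H(0)=1$, we conclude that $\|H-1\|_2^2\le1/\alpha-1=1/\omega$.

**Convergence.** The $n_t$ are martingale differences, and $H-1$ has no constant term. Summing (8) over eigenvectors therefore gives, for every $T$,
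$$\sum_{t\le T}r^{-2t}\,\mathbb E\|m_t\|^2\le O(1)+\frac1\omega\sum_{t<T}r^{-2t}\,\mathbb E\|n_t\|^2\le O(1)+\sum_{t<T}r^{-2t}\,\mathbb E\|m_t\|^2 .$$
Thus $\mathbb E\|m_T\|^2=O(r^{2T})$. From $r^{-t}v_t=\sum_{j\le t}r^{-j}\mathcal C(m_j)$ we get $\mathbb E\|v_t\|^2=O((t+1)^2r^{2t})$. The same bound follows for $\nabla f(x_t)=m_t+r(1-r)v_{t-1}$. Finally, $\|x_t-x^\star\|_A^2\le\|\nabla f(x_t)\|^2/\mu$. ∎

### B.3 Explicit bounds on total communication: Proof of Theorem 3

**Upper bounds.** For a unit vector $x$, SC returns a point $y$ with $\|y\|^2=1-\alpha$ and $\langle x,y\rangle\ge1-\alpha$. It uses $\frac d2\log\frac1\alpha+O(\log d)$ bits in expectation [1, Theorem 8 and the proof of Theorem 2]. By symmetry, $\mathbb Ey=\theta x$ for a constant $\theta\ge1-\alpha$. So $y/\theta$ is unbiased, with variance at most $\alpha/(1-\alpha)$.

The norm of the input is sent by unbiased rounding to a multiple of $1/d$. For fixed $K$, this adds $O(\log d)$ expected bits and $o(1)$ to the error bound in B.2. Theorem 2 with $\alpha\downarrow4^{-R}$ now gives the upper bound in (4). Letting $R\to0$ gives the upper bound in (5).

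**Lower bounds.** The lower bound in (4) follows from Theorem 5. For (5), we bound the overhead of every polynomial.

**Lemma 1.** *Let $\nu$ have infinite support, and let*
$$\delta_j=\min\Big\{\int p(1/\lambda)^2d\nu:\ \deg p\le j,\ p(0)=1\Big\}.$$
*Then every admissible $P$ satisfies $g(P)+h_\nu(P)\ge g(P)\sum_{j\ge0}\delta_j$.*

*Proof.* Write $\mathcal I[\psi]=\frac1{2\pi}\int_0^{2\pi}\sum_{P(z)=e^{i\theta}}\psi(z)\,d\theta$. Suppose $\psi$ is holomorphic off $[\mu,L]$, tends to 1 at infinity, and vanishes to order at least $j$ at $0$. Then $w\mapsto\prod_{P(z)=1/w}\psi(z)$ is holomorphic on a neighborhood of the closed unit disc. It equals 1 at $w=0$ and vanishes to order at least $j$ at $w=1/P(0)$. Jensen's formula gives
$$\mathcal I\big[\log|\psi|^2\big]\ge j\,g(P).\tag{10}$$

Let $p_0,p_1,\dots$ be the orthonormal basis of $L^2(\nu)$ obtained by Gram–Schmidt from $\lambda^{-1},\lambda^{-2},\dots$. Put $\theta_j=\langle1,p_j\rangle^2$. Then $\sum_{i\ge j}\theta_i=\delta_j$, and in particular $\sum_j\theta_j=1$. For $\theta_j>0$, define
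$$\psi_j(z)=\frac{z-\mu}{\langle1,p_j\rangle}\int\frac{p_j(\lambda)}{z-\lambda}\,d\nu(\lambda).$$
This function tends to 1 at infinity. It vanishes to order $j$ at $0$, because $(z-\lambda)^{-1}=-\sum_iz^i\lambda^{-i-1}$ for small $z$. By Bessel's inequality and concavity of the logarithm,
$$\begin{aligned}\varphi_\nu(z)&\ge\log\sum_j\theta_j|\psi_j(z)|^2+\int\log\Big|\frac{z-\lambda}{z-\mu}\Big|^2d\nu\\&\ge\sum_j\theta_j\log|\psi_j(z)|^2+\int\log\Big|\frac{z-\lambda}{z-\mu}\Big|^2d\nu .\end{aligned}$$
Apply $\mathcal I$ term by term. This is allowed because the positive parts are dominated by $\sum_j\theta_j|\psi_j|^2$, which is bounded on $\{|P|=1\}$. By (10), used with order $0$ for the last term,
$$h_\nu(P)\ge g(P)\sum_jj\theta_j=g(P)\sum_{j\ge1}\delta_j.$$
Since $\delta_0=1$, the lemma follows. ∎

By (2) and Theorem 1, $\Gamma^\star\ge\sum_j\delta_j$ for every $\nu$ with infinite support. It remains to choose $\nu$.

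**A hard spectrum.** Consider the Jacobi matrix with diagonal $(1+q,0,0,\dots)$ and off-diagonal $(\sqrt{1-q},1,1,\dots)$. It maps the positive sequence $(1,\sqrt{1-q},\sqrt{1-q},\dots)$ to twice itself. By the Schur test, its spectral measure is supported in $[-2,2]$.

Let $\ell$ be the affine map with $\ell(1/L)=2$ and $\ell(1/\mu)=-2$. Then $\ell(0)=q+1/q$. Choose $\nu$ so that $\ell(1/\lambda)$ is distributed according to this spectral measure.

By the three-term recurrence, the orthonormal polynomials of the Jacobi matrix take the values $1$ and $\sqrt{1-q}\,q^{-i}$, $i\ge1$, at the point $q+1/q$. Expanding $p$ in these polynomials and applying Cauchy–Schwarz gives
$$\delta_j=\Big(1+(1-q)\sum_{i=1}^jq^{-2i}\Big)^{-1}=\frac{(1+q)q^{2j}}{1+q^{2j+1}} .$$
This proves the middle inequality in (5).

Finally, the logarithmic mean dominates the geometric mean. So for $0<a<a'$,
$$\ln\frac{1+a'}{1+a}\le\frac{a'-a}{\sqrt{(1+a)(1+a')}}\le\frac{a'-a}{1+\sqrt{aa'}} .$$
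With $a=q^{2j+2}$ and $a'=q^{2j}$, the right side equals $(1-q)\delta_j$. The left sides sum to $\ln2$. ∎

## C Proofs for Section 4

### C.1 The optimal exponent for a given spectrum: Proof of Theorem 4

Since $\nu_A\to\nu$, Proposition 4 achieves every exponent below $E_\nu(R)$.

For the converse, fix $R'>R$ and apply Proposition 1 with a small $\eta$. By Markov's inequality, the event $\mathcal G\cap\{J+1\le2KR'\}$ has probability at least
$$1-\eta-\frac{2KR+\eta}{2KR'-1}.$$
For large $K$, this is bounded below by a positive constant. On this event, Proposition 3 shows that the error is at least $2^{-KE_\nu(R')-o(K)}$. By (2), $E_\nu(R')\le(R'/R)E_\nu(R)$. Let $R'\downarrow R$. ∎

### C.2 Closed form for random least squares: Proof of Theorem 5

The Jacobi matrix of the Marchenko–Pastur law has diagonal $(1,1+q^2,1+q^2,\dots)$ and off-diagonal $(q,q,\dots)$. Let $V$ be the isometry of $\mathcal H$ that sends each orthonormal polynomial to the next one, in every copy of $L^2(\nu)$. Then multiplication by $\lambda$ equals $TT^*$ with $T=I+qV$, and $\ker V^*=\operatorname{span}(\zeta_0,\dots,\zeta_K)$.

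**An invariance property.** We claim that every linear scheme satisfies $V^*X_t\subseteq X_{t-1}$, where $X_0=\{0\}$. Suppose $X_{t-1}$ is invariant under $V^*$. Then $T^*X_{t-1}=X_{t-1}$, so $\lambda X_{t-1}=TX_{t-1}$. Hence $w_t\in\ker V^*+TX_{t-1}$. Since $V^*T=V^*+qI$, we get $V^*w_t\in X_{t-1}$, and the claim follows by induction.

Let $w^\star=T^{-1}\zeta_0$ and $D_t=\operatorname{dist}^2(w^\star,X_t)$. We have $\|w-\zeta_0/\lambda\|_\lambda=\|T^*w-w^\star\|$ and $T^*X_K=X_K$. So $\mathrm{err}=D_K$, and $D_0$ is the quantity in the theorem.

**One round.** The space $\mathcal U=\ker V^*\oplus VX_{t-1}$ contains $X_t$. From $w^\star=\zeta_0-qVw^\star$ we get $\operatorname{dist}^2(w^\star,\mathcal U)=q^2D_{t-1}$. So the projection $\varrho$ of $w^\star$ onto $\mathcal U\ominus X_{t-1}$ satisfies
$$\|\varrho\|^2=(1-q^2)D_{t-1}.$$
Explicitly, $\varrho=\zeta_0-T\bar w$, where $\bar w$ is the projection of $w^\star$ onto $X_{t-1}$. In particular, $\varrho\in\zeta_0+\lambda X_{t-1}$.

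The component of $w_t$ orthogonal to $X_{t-1}$ is $\zeta_t+w'$, where $w'\in\mathcal U\ominus X_{t-1}$ and $\zeta_t$ is orthogonal to both $w'$ and $w^\star$. Put $J_t=\log(1+\|w'\|^2)$, so that $J=\sum_tJ_t$. By Cauchy–Schwarz,
$$D_t=D_{t-1}-\frac{\langle\varrho,w'\rangle^2}{1+\|w'\|^2}\ \ge\ \big(q^2+(1-q^2)2^{-J_t}\big)D_{t-1}.\tag{11}$$
Equality holds when $w_t-\zeta_t$ is a multiple of $\varrho$, which Definition 4 allows.

**Lower bound.** The logarithm of the factor in (11) is convex in $J_t$. Hence $\mathrm{err}\ge D_0\Psi(J)$, where $\Psi(J)=(q^2+(1-q^2)2^{-J/K})^K$ is convex and decreasing. Proposition 1 and Jensen's inequality give
$$\liminf_{d\to\infty}D_d^\nu(K,R)\ge(1-\eta)^2D_0\,\Psi\Big(\frac{2KR+\eta}{1-\eta}\Big).$$
Let $\eta\to0$.

**Upper bound.** Fix $R'<R$, and take the scheme with $J_t=2R'$ and equality in (11) in every round. Apply Proposition 2 with $\Sigma=G$, and output the linear combination that attains $\mathrm{err}$. Averaged over the random instance, $\hat G$ and the error are given by the integrals of Definition 4 with $\nu_\Lambda$ in place of $\nu$. So the expected length is $KR'd+o(d)$, and the error tends to $D_0\Psi(2KR')$. Let $R'\uparrow R$. ∎
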